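\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ada}{ada}
\DeclareMathOperator{\diag}{diag}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1, #2 \rangle}

\begin{document}

\title[Gelfand widths of Schatten balls]{\textbf{Gelfand widths of Schatten balls just above the Hilbert--Schmidt exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

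\begin{abstract}
The Gelfand widths of the unit ball of $S_p^N$ in $S_q^N$ describe how well a matrix can be recovered from $m$ linear measurements. Their order is known except when $2<p<q$ and $m$ is close to $N^2$, where Prochno and Strzelecki conjectured that Gluskin's formula for $\ell_p$-balls persists. We study the exponents $2<p<q$ with $m/N^2$ fixed and $N\to\infty$. We find the exact limit of the widths when $(p,q)$ then tends to $(2,2)$ along any direction interior to this range. In the same regime we show that the conjectured power of $1-m/N^2$ is correct up to a factor in the exponent that tends to one as $p\downarrow2$, uniformly in $q>p$. For fixed $p$ and $q$ the conjecture remains open. The measurements come from matrix models of products of free groups. The simplest case of the construction also gives subspaces for which the minimum output entropy of two copies is at most $1+o(1)$ times that of one copy.
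\end{abstract}

\maketitle

\section{Introduction}

Suppose that a real $N\times N$ matrix $X$ is to be reconstructed from $m<N^2$ linear measurements, and that all we know in advance is a bound on its Schatten $p$-norm, the $\ell_p$-norm of its singular values. Such a bound makes $X$ close to a matrix of low rank in every Schatten $q$-norm with $q>p$, so one may hope for a small error in that norm. Up to a constant, the best possible worst-case error is the \emph{Gelfand width}
$$
d^m(B_{S_p^N},S_q^N):=\inf_{\codim L\le m}\ \sup_{X\in L\setminus\{0\}}\frac{\n{X}_{S_q}}{\n{X}_{S_p}},
$$
where the subspace $L$ plays the role of the kernel of the measurement map. If the reconstruction is required to be linear, the best error is the \emph{approximation number}
$$
a_{m+1}(id:S_p^N\to S_q^N):=\inf_{\rank T\le m}\n{id-T:S_p^N\to S_q^N},
$$
which is at least as large.

Ch\'avez-Dom\'{\i}nguez and Kutzarova \cite{CDK} related these widths to the stability of low-rank matrix recovery and, extending work of Carl and Defant \cite{CD}, computed their order for $0<p\le1$ and $p<q\le2$. Most other exponents were treated by Hinrichs and Michels \cite{HM}, by Hinrichs, Prochno and Vyb\'{\i}ral \cite{HPV} and by Prochno and Strzelecki \cite{PS}. The last quasi-Banach case was recently completed by Prochno \cite{Prochno}.

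What is left is the range $2<p<q\le\infty$. Put
$$
\delta=1-\frac{m}{N^2},\qquad \theta=\theta(p,q)=\frac{1/p-1/q}{1/2-1/q}\in(0,1).
$$
For $\delta\ge N^{2/q-1}$ the estimates of \cite{HM} and \cite[Thm.~B]{HPV} read
\begin{equation}\label{eqn-known}
\delta^{\theta/2}\lesssim_{p,q} d^m(B_{S_p^N},S_q^N)\lesssim_{p,q}\min\big\{1,\;N^{1/2-1/p}\delta^{1/2}\big\}.
\end{equation}
For $\ell_p$-balls the analogue of the left-hand side is the true order, by a theorem of Gluskin \cite{Gluskin}. Prochno and Strzelecki \cite[Conj.~1.3]{PS} conjectured that it is also the true order for matrices, even for the approximation numbers.

When $\delta$ is fixed and $N$ is large, the upper bound in \eqref{eqn-known} is trivial. Indeed, Gaussian measurements are then asymptotically no better than no measurements at all (Remark \ref{remark-gaussian}). For vectors one avoids this difficulty by cutting the coordinates into blocks of a suitable length and measuring each block separately. The Schatten norm is not the $\ell_p$-sum of the norms of blocks, and the block-diagonal matrices, for which it is, form only a small fraction of the dimension.

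In this paper we construct measurements for this regime, where $\delta\in(0,1)$ is fixed and $N\to\infty$. They are asymptotically optimal near the Hilbert--Schmidt exponent. If we first let $N\to\infty$, and then let $(p,q)\to(2,2)$ with $\theta(p,q)\to\theta\in(0,1)$, we prove that
\begin{equation}\label{eqn-Omega}
d^m(B_{S_p^N},S_q^N)\longrightarrow\Omega_\theta(\delta):=\min_{0\le\tau\le1}\left(\frac{\delta+(1-\delta)\tau}{\delta+(1-\delta)\tau^{1-\theta}}\right)^{1/2}.
\end{equation}
Here the limit in $N$ may be either the upper or the lower one. The value $\Omega_\theta(\delta)$ lies between $\delta^{\theta/2}$ and $\sqrt2\,\delta^{\theta/2}$, in agreement with the conjecture. For example, $\Omega_{1/2}(\delta)^2=2\sqrt\delta/(1+\sqrt\delta)$.

We also obtain estimates for fixed exponents. For every $\eps\in(0,1)$ there is $p_0>2$ such that for $2<p<p_0$, all $q\in(p,\infty]$, all $\delta\in(0,1)$ and all $N$ large enough in terms of these parameters,
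$$
\delta^{\theta/2}\le d^m(B_{S_p^N},S_q^N)\le C\,\delta^{(1-\eps)\theta/2},
$$
with $C$ universal. A similar estimate holds for the approximation numbers when $q$ is near $2$. These results fall short of the full conjecture in two ways. The error in the exponent does not vanish for any fixed pair $(p,q)$, and we do not treat values of $\delta$ that decay like a power of $N$.

Our subspaces are built in the regular representation of a product of free groups, and are then transferred to finite matrices. The use of Haagerup's inequality and strong convergence to control the singular values of all matrices in a subspace goes back to work of Collins \cite{Collins} on the minimum output entropy of quantum channels. Products of free groups were used for that problem by Collins and Youn \cite{CY}. Our main tool is an additional piece of structure: a single orthogonal decomposition in which the Schatten norms of many different rotations of a matrix all become weighted square sums.

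The paper is arranged in the following way. Section \ref{sec-prelim} fixes notation and quotes two facts about free groups. Section \ref{sec-transfer} reduces upper bounds for the widths to inequalities in the regular representation. Section \ref{sec-decomposition} is devoted to the decomposition just mentioned. In Section \ref{sec-widths} we state and prove the results on widths, and we close with the consequence for minimum output entropy.

\section{Notation and preliminaries}\label{sec-prelim}

We write $M_N$ for the real $N\times N$ matrices and abbreviate $\n{\cdot}_{S_r}$ to $\n{\cdot}_r$. The norm of an operator from $S_r$ to $S_q$ is $\n{\cdot}_{r\to q}$. The letter $C$ denotes universal constants, and logarithms are natural unless a base is shown. We set
$$
\beta_r=\frac12-\frac1r,\qquad\text{so that}\qquad\theta(p,q)=1-\frac{\beta_p}{\beta_q}.
$$
For $\delta\in(0,1)$ and $m=\lfloor(1-\delta)N^2\rfloor$, let $\underline d_{p,q}(\delta)$ and $\overline d_{p,q}(\delta)$ be the lower and upper limits of $d^m(B_{S_p^N},S_q^N)$ as $N\to\infty$. Let $\overline a_{p,q}(\delta)$ be the upper limit of $a_{m+1}(id:S_p^N\to S_q^N)$.

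The widths refer to real matrices, but the auxiliary Hilbert spaces below are complex. An element $Z$ of a Hilbert space tensor product $H\otimes K$ is regarded as a Hilbert--Schmidt matrix, with rows indexed by a basis of $H$ and columns by a basis of $K$. Thus $(A\otimes B)Z=AZB^T$.

If $Z_{[s]}$ is obtained from $Z$ by keeping its $s$ largest singular values, then
\begin{equation}\label{eqn-truncation}
\n{Z-Z_{[s]}}_r\le s^{1/r-1/p}\n{Z}_p,\qquad p<r.
\end{equation}
If $X$ is a column of blocks $X_1,\dots,X_M$ and $2\le r<\infty$, then
\begin{equation}\label{eqn-column}
\n{X}_r^2\le\sum_{j=1}^M\n{X_j}_r^2\le M^{2\beta_r}\n{X}_r^2.
\end{equation}
The first inequality is the triangle inequality in $S_{r/2}$ for $X^*X=\sum X_j^*X_j$. The second follows from $\sum\n{X_j}_r^r\le\n{X}_r^r$ and H\"older's inequality.

\subsection{Free groups}

Let $\F$ be the free group on two generators $\gamma_0,\gamma_1$. The left regular representation of any group is denoted by $\lambda$. We need Haagerup's inequality \cite[Lemma 1.4]{Haagerup}: if $f\in\CC\F$ is supported on the reduced words of length $n$, then
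\begin{equation}\label{eqn-haagerup}
\n{\lambda(f)}\le(n+1)\n{f}_{\ell_2}.
\end{equation}
The same bound holds for $\lambda\otimes\lambda$, which is a multiple of $\lambda$ because the diagonal action of $\F$ on $\F\times\F$ is free.

The second fact is the existence of strongly convergent matrix models.

\begin{theorem}\label{thm-strong}
Let $D\ge1$ and $\Gamma=\F^D$. There are finite-dimensional representations $\pi_n$ of $\Gamma$ by real orthogonal matrices such that $\n{\pi_n(f)}\to\n{\lambda(f)}$ for every $f\in\CC\Gamma$.
\end{theorem}

For unitary representations and $D=1$ this is due to Haagerup and Thorbj{\o}rnsen \cite{HT}. The case of general $D$ is a known consequence of theirs and of the exactness of $C_r^*(\F)$. It is also contained in the theorem of Magee and Thomas \cite{MT}, which covers all right-angled Artin groups. To obtain real orthogonal matrices, replace $\pi_n$ by $\pi_n\oplus\overline{\pi_n}$.

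\section{Measurement maps from group representations}\label{sec-transfer}

Throughout this section $\Gamma=\F^D$. We first describe how a matrix over the group algebra acts on Schatten classes.

\begin{definition}\label{def-action}
For a unitary representation $\pi$ of $\Gamma$ on $H$, let
$$
\mathcal S_k(\pi)=(\CC^k\otimes H\otimes\ell_2)\otimes(H\otimes\ell_2),
$$
where the parentheses separate rows from columns. For $T=\sum_wA_w\otimes w\in M_k\otimes\R\Gamma$, define an operator on $\mathcal S_k(\pi)$ by
$$
T_\pi=\sum_w\big(A_w\otimes\pi(w)\otimes1\big)\otimes\big(\pi(w)\otimes1\big).
$$
\end{definition}

The map $T\mapsto T_\pi$ is a unital $*$-homomorphism, and $\n{T_\pi}_{r\to r}\le\sum_w\n{A_w}$ for all $\pi$ and $r\ge1$. The next proposition says that inequalities for $\lambda$ pass to finite dimensions, provided there is some room in the exponents.

\begin{proposition}\label{prop-transfer}
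Let $2\le p<r\le q<\infty$ and $T,T'\in M_k\otimes\R\Gamma$. Suppose that $\n{T_\lambda Z}_q\le\kappa\n{T'_\lambda Z}_r$ for all $Z\in\mathcal S_k(\lambda)$. Then for every $\eps>0$ there is a finite-dimensional real orthogonal representation $\pi$ such that
$$
\n{T_\pi Z}_q\le\kappa\n{T'_\pi Z}_r+\eps\n{Z}_p,\qquad Z\in\mathcal S_k(\pi).
$$
\end{proposition}

\begin{proof}
Suppose that the conclusion fails for every representation $\pi_n$ of Theorem \ref{thm-strong}, each time on a matrix of $S_p$-norm one. By \eqref{eqn-truncation} and the uniform bounds on $T_{\pi_n}$ and $T'_{\pi_n}$, we may truncate these matrices to a rank $s$ that does not depend on $n$. This gives $Z_n$ of rank at most $s$ with $\n{Z_n}_p\le1$ and
\begin{equation}\label{eqn-violation}
\n{T_{\pi_n}Z_n}_q\ge\kappa\n{T'_{\pi_n}Z_n}_r+\eps/2.
\end{equation}
Write $Z_n=\sum_{i=1}^s\sum_{c=1}^k(e_c\otimes v^n_{ic})\otimes v^n_{i0}$, where all the vectors have norm at most one. List these vectors as $v^n_1,\dots,v^n_h$, with $h=s(k+1)$.

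The singular values of a finite sum $\sum_\alpha\xi_\alpha\otimes\zeta_\alpha$ are continuous functions of the Gram matrices of $(\xi_\alpha)$ and $(\zeta_\alpha)$. Hence both norms in \eqref{eqn-violation} are continuous functions of finitely many of the numbers $\pair{(\pi_n(w)\otimes1)v_j^n}{v_i^n}$. These functions do not depend on the representation.

Pass to a subsequence along which these numbers converge for all $w,i,j$, and call the limits $\varphi(e_{ij}\otimes w)$. Then $\varphi$ is a positive functional on the $h\times h$ matrices over $\CC\Gamma$. By Theorem \ref{thm-strong} it satisfies $|\varphi((f_{ij}))|\le\sum_{i,j}\n{\lambda(f_{ij})}$, so it extends to a positive functional on $M_h(C_r^*(\Gamma))$.

A positive functional on a $C^*$-algebra of operators is a weak$^*$ limit of finite sums of vector functionals \cite[Prop.~3.4.1]{Dixmier}. In our case such a sum is given by a single vector $(v_1,\dots,v_h)$ with $v_i\in\ell_2(\Gamma)\otimes\ell_2$. We can therefore choose the $v_i$ so that the finitely many relevant numbers $\pair{(\lambda(w)\otimes1)v_j}{v_i}$ are arbitrarily close to $\varphi(e_{ij}\otimes w)$. The matrix $Z\in\mathcal S_k(\lambda)$ formed from these vectors then satisfies $\n{T_\lambda Z}_q\ge\kappa\n{T'_\lambda Z}_r+\eps/4$, contrary to the hypothesis.
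\end{proof}

\begin{corollary}\label{cor-transfer}
Let $2\le p<r\le q<\infty$ and $0<\delta<1$. Let $P=UP_0U^*$, where $U\in M_k\otimes\R\Gamma$ is unitary and $P_0\in M_k$ is an orthogonal projection of rank greater than $\delta k$.
\begin{enumerate}[(a)]
\item If $\n{P_\lambda}_{r\to q}\le\kappa$, then $\overline a_{p,q}(\delta)\le\kappa$.
\item If $\n{X}_q\le\kappa\n{X}_r$ for all $X$ in the range of $P_\lambda$, then $\overline d_{p,q}(\delta)\le\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop-transfer} with $T=P$, taking $T'=1$ in (a) and $T'=P$ in (b). Since $\n{\cdot}_r\le\n{\cdot}_p$, we get $\n{P_\pi Z}_q\le(\kappa+\eps)\n{Z}_p$. This holds for all $Z$ in case (a), and for $Z$ in the range of $P_\pi$ in case (b).

Let $n=\dim\pi$ and $h=\lfloor N/(kn)\rfloor$. The real subspace
$$
(\R^k\otimes\R^n\otimes\R^h)\otimes(\R^n\otimes\R^{kh})
$$
of $\mathcal S_k(\pi)$ is a copy of $M_{knh}$, and it is invariant under the action of $M_k\otimes\R\Gamma$. On this subspace $P_\pi$ is conjugate to $(P_0)_\pi$, so it is a projection of rank $(knh)^2\rank(P_0)/k$. For large $N$ this rank is at least $\lceil\delta N^2\rceil=N^2-m$.

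Regard $M_{knh}$ as a corner of $M_N$, and let $\widetilde P$ be the compression to this corner followed by $P_\pi$. The range of $\widetilde P$ has codimension at most $m$, and $id-\widetilde P$ has rank at most $m$. The compression is contractive on $S_p^N$ and $\eps$ is arbitrary, so both statements follow.
\end{proof}

\section{A weighted decomposition of the Schatten classes}\label{sec-decomposition}

This section contains the technical result on which all our upper bounds rest. We start from the unitary element
$$
g=\frac1{\sqrt2}\begin{pmatrix}\gamma_0&\gamma_0\\ \gamma_1&-\gamma_1\end{pmatrix}\in M_2\otimes\R\F.
$$
The entries of its powers are noncommutative versions of the Rudin--Shapiro polynomials. Let $g_1,\dots,g_D$ be the commuting copies of $g$ in $(M_2\otimes\R\F)^{\otimes D}=M_{2^D}\otimes\R\Gamma$.

Fix an integer $\ell\ge1$ and let $I=\{-\ell,\dots,\ell\}^D$. For $x\in\{-1,1\}^D$ and $t\in I$, put
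$$
U_x=\prod_{i=1}^Dg_i^{\ell x_i},\qquad d(x,t)=\sum_{i=1}^D|t_i+\ell x_i|=\ell D+\pair xt .
$$
In this section all elements act through $\lambda$, and we omit that subscript.

\begin{theorem}\label{thm-decomposition}
There are linear maps $Y\mapsto\widehat Y(t)$, $t\in I$, on $\mathcal S_{2^D}(\lambda)$ with the following property. For all $2\le r\le4$, all $x\in\{-1,1\}^D$ and all $Y$,
\begin{equation}\label{eqn-decomposition}
\Lambda_r^{-1}\n{U_xY}_r\le\Big(\sum_{t\in I}2^{-2\beta_rd(x,t)}\,\big\|\widehat Y(t)\big\|_r^2\Big)^{1/2}\le\Lambda_r\n{U_xY}_r,
\end{equation}
where $\Lambda_r=(100\ell)^{4\beta_rD}$.
\end{theorem}

The point is that the coefficients $\widehat Y(t)$ depend neither on $x$ nor on $r$. They come from an outgoing subspace for $g$, as in the scattering theory of Lax and Phillips \cite{LP}.

\begin{proof}
In the first two steps $D=1$.

\medskip
\textbf{STEP 1:} An outgoing subspace.\\
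We write $Y\in\mathcal S_2(\lambda)$ as a column of two blocks $Y_0,Y_1$, and we write $\lambda(w)$ for $\lambda(w)\otimes1$. For $c\in\{0,1\}$,
\begin{align}
(gY)_c&=2^{-1/2}\,\lambda(\gamma_c)\big(Y_0+(-1)^cY_1\big)\lambda(\gamma_c)^*,\label{eqn-g}\\
(g^{-1}Y)_c&=2^{-1/2}\big(\lambda(\gamma_0)^*Y_0\lambda(\gamma_0)+(-1)^c\lambda(\gamma_1)^*Y_1\lambda(\gamma_1)\big).\label{eqn-g-inverse}
\end{align}
Each of $g^{\pm1}$ is composed of a left multiplication by a unitary matrix and a separate unitary conjugation of each block. Thus $\n{g^{\pm1}}_{\infty\to\infty}\le\sqrt2$, and interpolation with $S_2$ gives
\begin{equation}\label{eqn-one-step}
\n{g^{\pm1}}_{4\to4}\le2^{1/4}.
\end{equation}

Let $E_c$ be the projection of $\ell_2(\F)\otimes\ell_2$ corresponding to the reduced words whose first letter is $\gamma_c$. Define $(\Pi Y)_c=E_cY_cE_c$. Since $E_0E_1=0$, the map $\Pi$ is a compression to a block diagonal. It is therefore an orthogonal projection on $S_2$ and a contraction on $S_4$.

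Suppose that $Y=\Pi Y$. No cancellation occurs in \eqref{eqn-g}, so $gY$ is again in the range of $\Pi$. Moreover, both $Y_0+Y_1$ and $Y_0-Y_1$ have the same singular values as $Y$. Hence $gY$ has the singular values of $2^{-1/2}Y$, each repeated twice. By iteration,
\begin{equation}\label{eqn-forward}
\n{g^n\Pi}_{4\to4}\le2^{-n/4},\qquad n\ge0.
\end{equation}

We claim that the complementary subspace behaves similarly under $g^{-1}$:
\begin{equation}\label{eqn-backward}
\n{g^{-n}(1-\Pi)}_{4\to4}\le8\sqrt{n+1}\;2^{-n/4},\qquad n\ge0.
\end{equation}
This is clear for $n=0$, so let $n\ge1$. The blocks of $(1-\Pi)Y$ are $(1-E_c)Y_c+E_cY_c(1-E_c)$. Thus $(1-\Pi)Y$ is a sum of four pieces, each having one nonzero block $B$, in a position $c$, such that $\n B_4\le\n Y_4$ and either $E_cB=0$ or $BE_c=0$. By \eqref{eqn-g-inverse}, each of the two blocks of the image of such a piece under $g^{-n}$ has the form
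$$
X=2^{-n/2}\sum_w\pm\lambda(w)B'\lambda(w)^*,\qquad B'=\lambda(\gamma_c)^*B\lambda(\gamma_c).
$$
Here $w$ runs over the $2^{n-1}$ words of length $n-1$ in the letters $\gamma_0^{-1},\gamma_1^{-1}$.

Assume that $E_cB=0$; the other case follows by taking adjoints. The range of $\lambda(w)B'$ is supported on the reduced words that begin with $w\gamma_c^{-1}$. These ranges are mutually orthogonal, so
$$
X^*X=2^{-n}\sum_w\lambda(w)\,B'^*B'\,\lambda(w)^*.
$$
Applying \eqref{eqn-haagerup} to $\lambda\otimes\lambda$, we get
$$
\n X_4^2=\n{X^*X}_2\le2^{-n}\,n\,2^{(n-1)/2}\n{B'^*B'}_2\le n\,2^{-n/2}\n Y_4^2.
$$
Summing over the four pieces and the two blocks proves \eqref{eqn-backward}.

\medskip
\textbf{STEP 2:} The decomposition for one factor.\\
The range of $\Pi$ is invariant under $g$, so the orthogonal projections $\Pi_t=g^t\Pi g^{-t}$ decrease as $t\in\mathbb Z$ increases. Set
$$
Q_{-\ell}=1-\Pi_1,\qquad Q_t=\Pi-\Pi_1\quad(|t|<\ell),\qquad Q_\ell=\Pi .
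$$
The projections $g^tQ_tg^{-t}$ are, respectively, $1-\Pi_{-\ell+1}$, $\Pi_t-\Pi_{t+1}$ and $\Pi_\ell$. They are mutually orthogonal and their sum is $1$. By \eqref{eqn-one-step} we have $\n{Q_t}_{4\to4}\le3$.

For $x=\pm1$ and $d=d(x,t)=|t+\ell x|$, we now check that
\begin{equation}\label{eqn-one-factor}
\big\|Q_tg^{-t-\ell x}\big\|_{4\to4}\le3\cdot2^{d/4},\qquad\big\|g^{t+\ell x}Q_t\big\|_{4\to4}\le48\sqrt\ell\;2^{-d/4}.
\end{equation}
The first bound follows from \eqref{eqn-one-step}. The second is trivial if $d=0$, so let $1\le d\le2\ell$. If $x=1$, then $t>-\ell$, so $Q_t=\Pi Q_t$ and \eqref{eqn-forward} applies. If $x=-1$, then $t<\ell$, so $Q_t=(1-\Pi_1)Q_t$ and
$$
g^{-d}Q_t=g^{-(d-1)}(1-\Pi)\,g^{-1}Q_t.
$$
By \eqref{eqn-one-step} and \eqref{eqn-backward}, the norm of this operator is at most $24\sqrt{2d}\,2^{-d/4}\le48\sqrt\ell\,2^{-d/4}$.

\medskip
\textbf{STEP 3:} Products and interpolation.\\
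Now let $D$ be arbitrary. For $t\in\mathbb Z^D$ write $g^t=\prod_ig_i^{t_i}$. For $t\in I$ let $Q_t$ be the product of the operators $Q_{t_i}$, acting on the $i$-th factors. Define
$$
\widehat Y(t)=Q_tg^{-t}Y.
$$
The projections $g^tQ_tg^{-t}$ are again mutually orthogonal with sum $1$, so $U_xY=\sum_tg^{t+\ell x}Q_t\widehat Y(t)$.

When an operator acts on the $i$-th factor, all the other factors can be absorbed into the two copies of $\ell_2$ in Definition \ref{def-action}. Therefore \eqref{eqn-one-factor} holds for each factor, and composing gives
\begin{equation}\label{eqn-all-factors}
\begin{split}
\big\|Q_tg^{-t-\ell x}\big\|_{4\to4}&\le3^D\,2^{d(x,t)/4},\\
\big\|g^{t+\ell x}Q_t\big\|_{4\to4}&\le(48\sqrt\ell)^D\,2^{-d(x,t)/4}.
\end{split}
\end{equation}

Fix $x$ and consider the analytic families of operators
\begin{align*}
\mathcal A_z(X)&=\big(2^{-zd(x,t)/4}\,Q_tg^{-t-\ell x}X\big)_{t\in I},\\
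\mathcal B_z\big((Z_t)_{t\in I}\big)&=\sum_{t\in I}2^{zd(x,t)/4}\,g^{t+\ell x}Q_tZ_t .
\end{align*}
For $\operatorname{Re}z=0$ they are contractions between $S_2$ and $\ell_2(I;S_2)$, by orthogonality. For $\operatorname{Re}z=1$ they have norm at most $(100\ell)^D$ between $S_4$ and $\ell_2(I;S_4)$, by \eqref{eqn-all-factors} and $|I|^{1/2}\le(3\ell)^{D/2}$. By Stein's complex interpolation of analytic families, at $z=4\beta_r$ both have norm at most $\Lambda_r$ between $S_r$ and $\ell_2(I;S_r)$.

For this value of $z$, the operator $\mathcal A_z$ maps $U_xY$ to $(2^{-\beta_rd(x,t)}\widehat Y(t))_t$, and $\mathcal B_z$ maps this sequence back to $U_xY$. This proves \eqref{eqn-decomposition}.
\end{proof}

\section{The Gelfand widths of $S_p$-balls for $p>2$}\label{sec-widths}

We can now state the main theorem. Recall that $\Omega_\theta(\delta)$ was defined in \eqref{eqn-Omega}, and that $\underline d$, $\overline d$ and $\overline a$ are limits as $N\to\infty$ with $\delta$ fixed.

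\begin{theorem}\label{thm-main}
Let $0<\delta<1$.
\begin{enumerate}[(a)]
\item If $2<p<q$, $q\to2$ and $\theta(p,q)\to\theta\in(0,1)$, then both $\underline d_{p,q}(\delta)$ and $\overline d_{p,q}(\delta)$ converge to $\Omega_\theta(\delta)$.
\item Let $2<p<q\le4$, $\theta=\theta(p,q)$ and $\eta(q)=\sqrt{\beta_q\log(1/\beta_q)}$. Then
$$
\delta^{\theta/2}\le\underline d_{p,q}(\delta)\le\overline a_{p,q}(\delta)\le C\,\delta^{\theta/2-C\eta(q)}.
$$
\item For every $\eps\in(0,1)$ there is $p_0>2$, depending only on $\eps$, such that for $2<p<p_0$, $p<q\le\infty$ and $\theta=\theta(p,q)$,
$$
\delta^{\theta/2}\le\underline d_{p,q}(\delta)\le\overline d_{p,q}(\delta)\le C\,\delta^{(1-\eps)\theta/2}.
$$
\end{enumerate}
\end{theorem}

The upper bound in (b) is informative only when $\eta(q)$ is small compared with $\theta$. It shows that the inequality conjectured in \cite{PS} holds with a universal constant when $q\le4$, $\log(1/\delta)\le1/\eta(q)$ and $N$ is large.

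Let us record some elementary properties of $\Omega_\theta(\delta)$ for $\theta,\delta\in(0,1)$. It is continuous in both variables. The quotient in \eqref{eqn-Omega} equals $1$ at $\tau=0$ and $\tau=1$ and is smaller in between, so $\Omega_\theta(\delta)<1$ and the minimum is attained in $(0,1)$. Concavity of $\tau^{1-\theta}$ gives $\Omega_\theta(\delta)^2\ge\delta^\theta$, and the choice $\tau=\delta$ gives $\Omega_\theta(\delta)^2\le2\delta^\theta$.

\subsection{Lower bounds}

The lower bounds use only the classical trace argument for widths. The first of them is, up to a constant, the bound of Hinrichs and Michels \cite{HM}.

\begin{proposition}\label{prop-lower}
Let $2<p<q\le\infty$, $0<\delta<1$ and $m\le(1-\delta)N^2$. Then $d^m(B_{S_p^N},S_q^N)\ge\delta^{\theta(p,q)/2}$. If $q<\infty$, then also
$$
d^m(B_{S_p^N},S_q^N)\ge\delta^{\beta_q}\,\Omega_{\theta'}(\delta)^{2/q},\qquad\theta'=\frac{q-p}{q-2}=\frac p2\,\theta(p,q).
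$$
\end{proposition}

\begin{proof}
Let $L$ have codimension at most $m$, and let $P$ be the orthogonal projection onto $L$. Its trace is at least $\delta N^2$, so $\pair{Pe_{ij}}{e_{ij}}\ge\delta$ for some matrix unit. The matrix $X=Pe_{ij}/\n{Pe_{ij}}_2$ lies in $L$ and has an entry at least $\sqrt\delta$. Its singular values therefore satisfy $\sum\sigma_i^2=1$ and $\sigma_1^2\ge\delta$. With $\theta=\theta(p,q)$, H\"older's inequality gives $\n X_p\le\n X_q^{1-\theta}$. Hence $\n X_q/\n X_p\ge\n X_q^\theta\ge\delta^{\theta/2}$.

For the second bound, consider the probability measure on $[0,1]$ that gives mass $\sigma_i^2$ to the point $\sigma_i^{q-2}$. Its moments of orders $1$ and $1-\theta'$ are $\n X_q^q$ and $\n X_p^p$. Remove mass $\delta$ from the point $\sigma_1^{q-2}\ge\delta^{(q-2)/2}$, and let $\tau$ be the mean of the normalized remainder. Using Jensen's inequality for the second estimate, we get
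$$
\n X_q^q\ge\delta^{(q-2)/2}\big(\delta+(1-\delta)\tau\big),\qquad\n X_p^q\le\n X_p^p\le\delta+(1-\delta)\tau^{1-\theta'}.
$$
Dividing and taking $q$-th roots finishes the proof.
\end{proof}

\begin{remark}\label{remark-gaussian}
If $L$ is the kernel of a Gaussian measurement map, then $Pe_{11}=\mu e_{11}+\sqrt{\mu(1-\mu)}\,\Theta$, where $\mu\to\delta$ in probability and $\Theta$ is uniformly distributed on the unit sphere of $e_{11}^\perp$. With high probability $\n\Theta_p=O(N^{1/p-1/2})$. So for fixed $\delta$ and $p>2$, the ratio $\n{Pe_{11}}_q/\n{Pe_{11}}_p$ tends to $1$ in probability.
\end{remark}

\subsection{Upper bounds}

All our subspaces have the following form. Choose $x_1,\dots,x_M\in\{-1,1\}^D$ and a real orthogonal projection $R$ of size $M\times M$. With $k=M2^D$, put
\begin{equation}\label{eqn-P}
P=U(R\otimes1)U^*\in M_k\otimes\R\Gamma,\qquad U=\diag(U_{x_1},\dots,U_{x_M}).
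\end{equation}
The range of $P_\lambda$ consists of the columns $(U_{x_j}Y_j)_{j\le M}$ for which the column $(Y_j)_{j\le M}$ is fixed by $R\otimes1$. Corollary \ref{cor-transfer} applies as soon as $\rank R>\delta M$.

For $t\in I$ we write
$$
d_j(t)=d(x_j,t)=\ell D\,(1+\xi_j(t)),\qquad\xi_j(t)=\frac{\pair{x_j}t}{\ell D}\in[-1,1].
$$
The $x_j$ will be chosen so that, for every $t$, most of the $\xi_j(t)$ are close to zero. Most of the weights in \eqref{eqn-decomposition} are then nearly equal. We begin with the case where $R$ has rank one.

\begin{lemma}\label{lemma-average}
Let $R$ be the projection onto the constant vectors and let $2\le r\le q\le4$. Then
$$
\n{P_\lambda}_{r\to q}^2\le\Lambda_q^2\Lambda_r^2M^{2\beta_r}\max_{t\in I}\Big(\frac1M\sum_{j}2^{-2\beta_qd_j(t)}\Big)\Big(\frac1M\sum_j2^{2\beta_rd_j(t)}\Big).
$$
\end{lemma}

\begin{proof}
Write an arbitrary $Z$ as $(U_{x_j}Y_j)_j$. Then $P_\lambda Z=(U_{x_j}Y)_j$ with $Y=\frac1M\sum_jY_j$. By \eqref{eqn-column}, \eqref{eqn-decomposition} and $\n\cdot_q\le\n\cdot_r$,
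$$
\n{P_\lambda Z}_q^2\le\Lambda_q^2\sum_t\Big(\sum_j2^{-2\beta_qd_j(t)}\Big)\big\|\widehat Y(t)\big\|_r^2 .
$$
The triangle and Cauchy--Schwarz inequalities give
$$
\big\|\widehat Y(t)\big\|_r^2\le\frac1{M^2}\Big(\sum_j2^{2\beta_rd_j(t)}\Big)\sum_j2^{-2\beta_rd_j(t)}\big\|\widehat{Y_j}(t)\big\|_r^2.
$$
Finally, by \eqref{eqn-decomposition} and \eqref{eqn-column} again,
\begin{equation}\label{eqn-lower-r}
\sum_t\sum_j2^{-2\beta_rd_j(t)}\big\|\widehat{Y_j}(t)\big\|_r^2\le\Lambda_r^2M^{2\beta_r}\n Z_r^2 .
\end{equation}
The lemma follows by combining the three estimates.
\end{proof}

A random choice of the $x_j$ controls the two averages.

\begin{lemma}\label{lemma-code}
For all $M\ge2$ and $D\ge1$ there are $x_1,\dots,x_M\in\{-1,1\}^D$ such that
$$
\frac1M\sum_{j=1}^MM^{\pair{x_j}z/D}\le C\exp\Big(\frac{4\log^2M}D\Big)\qquad\text{for all }z\in[-1,1]^D.
$$
\end{lemma}

\begin{proof}
Choose all the signs independently and uniformly, and let $h_j=\log(eM/j)$. For a set $J$ of $j$ indices, the variable $\Phi_J=D^{-1}\|\sum_{i\in J}x_i\|_{\ell_1}$ has mean at most $\sqrt j$. Changing one of its $jD$ signs changes it by at most $2/D$. The bounded differences inequality \cite{McDiarmid} gives
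$$
\mathbb P\Big(\Phi_J>\sqrt j+2j\sqrt{h_j/D}\Big)\le e^{-2jh_j}.
$$
There are at most $e^{jh_j}$ sets of size $j$, and $\sum_je^{-jh_j}\le\sum_{j\ge1}e^{-j}<1$. So there is a choice of signs for which none of these events occurs.

For this choice and any $z\in[-1,1]^D$, the $j$-th largest of the numbers $\pair{x_i}z/D$ is at most $\min\{1,\;j^{-1/2}+2\sqrt{h_j/D}\}$. Since $2\sqrt{h_j/D}\,\log M\le h_j/4+4(\log^2M)/D$, we get
$$
\sum_{j=1}^MM^{\pair{x_j}z/D}\le M+\exp\Big(\frac{4\log^2M}D\Big)\sum_{j=2}^MM^{1/\sqrt j}\Big(\frac{eM}j\Big)^{1/4}.
$$
In the last sum, the terms with $j\le\log^2M$ add up to at most $CM$, because $2^{-1/2}+1/4<1$. In the other terms $M^{1/\sqrt j}\le e$, so they also add up to at most $CM$.
\end{proof}

\begin{proposition}\label{prop-upper-linear}
For $2<p<q\le4$ and $0<\delta<1$, we have $\overline a_{p,q}(\delta)\le C\delta^{\theta(p,q)/2-C\eta(q)}$.
\end{proposition}

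\begin{proof}
Since $\overline a_{p,q}\le1$, we may assume that $\delta<1/2$. Let $M\ge2$ be the largest integer smaller than $1/\delta$. Write $\beta=\beta_q\le1/4$ and $\eta=\eta(q)$, so that $\beta\le\eta\le1$. Set
$$
\ell=\Big\lceil\sqrt{\log(1/\beta)/\beta}\,\Big\rceil,\qquad D=\Big\lceil\frac{\log_2M}{2\beta\ell}\Big\rceil .
$$
Then $\beta\ell\le2\eta$ and $\ell^{-1}\log(100\ell)\le C\eta$. Consequently
$$
M\le2^{2\beta\ell D}\le16M,\qquad\frac{\log^2M}D\le C\eta\log M,\qquad\Lambda_q\le CM^{C\eta}.
$$
Take the $x_j$ from Lemma \ref{lemma-code}. Applying that lemma to $z=-t/\ell$ and to $z=t/\ell$, we obtain for every $t\in I$
$$
\frac1M\sum_j2^{-2\beta d_j(t)}\le CM^{-1+C\eta},\qquad\frac1M\sum_j2^{2\beta d_j(t)}\le CM^{1+C\eta}.
$$

Let $p<r<q$. By Jensen's inequality, the average of $2^{2\beta_rd_j(t)}$ is at most $(CM^{1+C\eta})^{\beta_r/\beta}$. Since $\Lambda_r\le\Lambda_q$ and $\beta_r\le\eta$, Lemma \ref{lemma-average} gives
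$$
\n{P_\lambda}_{r\to q}\le CM^{-\theta(r,q)/2+C\eta}.
$$
Here $\rank R=1>\delta M$ and $M\ge1/(2\delta)$. It remains to apply Corollary \ref{cor-transfer}(a) and let $r\downarrow p$.
\end{proof}

To reach the exact constant we take the $x_j$ orthogonal, and let $R$ have large rank.

\begin{proposition}\label{prop-upper-exact}
In the situation of Theorem \ref{thm-main}(a), $\limsup\overline d_{p,q}(\delta)\le\Omega_\theta(\delta)$.
\end{proposition}

\begin{proof}
Write $\Omega=\Omega_\theta(\delta)$, let $\tau\in(0,1)$ attain the minimum in \eqref{eqn-Omega}, and put $\phi(y)=y-\Omega^2y^{1-\theta}$. Then
\begin{equation}\label{eqn-phi}
\delta\phi(1)+(1-\delta)\phi(\tau)=0,\qquad\phi(y)\le(1-\Omega^2)y\le\phi(1)\quad(0\le y\le1).
\end{equation}
Below, $K$ denotes constants that depend only on $\delta$ and $\theta$.

Fix $\eps\in(0,1)$, and let $M=D$ be a large power of two. There is an orthogonal projection $R$ of rank $\lfloor\delta M\rfloor+1$ whose entries differ from those of $\delta$ times the identity by at most $\eps^3$. Indeed, a uniformly random projection has this property for large $M$, by concentration on the sphere applied to the vectors $e_i$ and $e_i\pm e_j$. If $1_J$ is the coordinate projection onto a set $J$, then
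\begin{equation}\label{eqn-small-sets}
\n{1_JR}^2=\n{1_JR1_J}\le\delta+\eps\qquad\text{whenever }|J|\le\eps^{-2}.
\end{equation}
Let $x_1,\dots,x_M$ be the rows of a Hadamard matrix. Then $\sum_j\xi_j(t)^2\le1$ for all $t\in I$. Hence the set $J(t)=\{j:|\xi_j(t)|>\eps\}$ has at most $\eps^{-2}$ elements.

From now on $M$, $D$ and $R$ are fixed while $q\to2$. Choose $r\in(p,q)$ so that $\theta(r,q)\to\theta$, and let
$$
\ell=\Big\lceil\frac{\log_2(1/\tau)}{2\beta_qD}\Big\rceil .
$$
Then $\Lambda_q$, $\Lambda_r$ and $M^{\beta_r}$ all tend to $1$. Put $y_j(t)=\tau^{1+\xi_j(t)}\in[\tau^2,1]$. Uniformly in $j$ and $t$,
$$
2^{-2\beta_qd_j(t)}=(1+o(1))\,y_j(t),\qquad2^{-2\beta_rd_j(t)}=(1+o(1))\,y_j(t)^{1-\theta}.
$$
Let $X=(U_{x_j}Y_j)_j$ be in the range of $P_\lambda$, and put $f_j(t)=\|\widehat{Y_j}(t)\|_r^2$. By \eqref{eqn-column}, \eqref{eqn-decomposition} and \eqref{eqn-lower-r},
\begin{equation}\label{eqn-two-sums}
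\begin{split}
\n X_q^2&\le(1+o(1))\sum_{t,j}y_j(t)f_j(t),\\
\sum_{t,j}y_j(t)^{1-\theta}f_j(t)&\le(1+o(1))\n X_r^2 .
\end{split}
\end{equation}

We compare the two sums for each fixed $t$, which we drop from the notation. By linearity, the column $(\widehat{Y_j}(t))_j$ is fixed by $R\otimes1$. Its blocks with index in $J=J(t)$ are therefore obtained from the whole column by left multiplication with $1_JR\otimes1$. By \eqref{eqn-column} and \eqref{eqn-small-sets}, for $q$ close to $2$,
$$
\sum_{j\in J}f_j\le M^{2\beta_r}(\delta+\eps)\sum_jf_j\le(\delta+2\eps)\sum_jf_j .
$$
For $j\notin J$ we have $\phi(y_j)\le\phi(\tau)+K\eps$. Using \eqref{eqn-phi}, we obtain
\begin{align*}
\sum_j\phi(y_j)f_j&\le\big(\phi(\tau)+K\eps\big)\sum_jf_j+\big(\phi(1)-\phi(\tau)\big)\sum_{j\in J}f_j\\
&\le K\eps\sum_jf_j\le K\eps\sum_jy_j^{1-\theta}f_j .
\end{align*}
In other words, $\sum_jy_jf_j\le(\Omega^2+K\eps)\sum_jy_j^{1-\theta}f_j$. Summing over $t$ and using \eqref{eqn-two-sums} gives
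$$
\n X_q^2\le(1+o(1))(\Omega^2+K\eps)\n X_r^2,
$$
uniformly on the range of $P_\lambda$. Corollary \ref{cor-transfer}(b) now yields $\limsup\overline d_{p,q}(\delta)^2\le\Omega^2+K\eps$, and $\eps$ was arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}
All the lower bounds come from Proposition \ref{prop-lower}. In part (a) we use its second estimate, together with $\theta'\to\theta$ and the continuity of $\Omega$. The upper bounds in (a) and (b) are Propositions \ref{prop-upper-exact} and \ref{prop-upper-linear}. For the upper bound in (c) we distinguish three cases.

\emph{Case 1:} $\eps/2\le\theta\le1-\eps/2$.\\
Here $\beta_q=\beta_p/(1-\theta)\le2\beta_p/\eps$. If $p_0$ is close enough to $2$, then $q\le4$ and the error $C\eta(q)$ in (b) is at most $\eps^2/8\le\eps\theta/4$. So (b) gives $\overline d_{p,q}(\delta)\le C\delta^{(1-\eps/2)\theta/2}$.

\emph{Case 2:} $\theta>1-\eps/2$.\\
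Choose $q_1\in(p,q)$ with $\theta(p,q_1)=1-\eps/2$. Then $\overline d_{p,q}\le\overline d_{p,q_1}$, and Case 1 gives the exponent $(1-\eps/2)^2/2\ge(1-\eps)\theta/2$.

\emph{Case 3:} $\theta<\eps/2$.\\
Choose $q_1>q$ with $\theta_1:=\theta(p,q_1)=\eps/2$. H\"older's inequality gives $\n X_q\le\n X_p^{1-s}\n X_{q_1}^s$, where $s\in(0,1)$ is given by
$$
s=\frac{\beta_q-\beta_p}{\beta_{q_1}-\beta_p}=\frac{\theta\beta_q}{\theta_1\beta_{q_1}}\ge(1-\eps/2)\frac\theta{\theta_1}.
$$
Thus $\overline d_{p,q}\le(\overline d_{p,q_1})^s$, and Case 1 gives an exponent of at least $(1-\eps/2)^2\theta/2\ge(1-\eps)\theta/2$.
\end{proof}

\subsection{Relation to compressive widths and to minimum output entropy}

Let $E^m$ and $E^m_{\ada}$ be the smallest worst-case errors in $S_q^N$ of deterministic nonadaptive and adaptive recovery on $B_{S_p^N}$ from $m$ linear measurements. By \cite[Thm.~10.4]{FR}, we have $d^m\le E^m_{\ada}\le E^m\le2d^m$. So parts (b) and (c) of Theorem \ref{thm-main} hold for these errors too, and part (a) determines them asymptotically up to a factor of two.

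Bounds on Schatten norms over a subspace also appear in quantum information theory \cite{ASW}. For a matrix with $\n X_2=1$ and singular values $\sigma_i$, let $H(X)=-\sum\sigma_i^2\log\sigma_i^2$. For a subspace $L$ of complex matrices, let $H_{\min}(L)$ be the minimum of $H$ on its unit sphere. This is the minimum output entropy of the quantum channel associated with $L$. Let $L\otimes L$ be the span of the Kronecker products of elements of $L$.

Hastings \cite{Hastings} showed that $H_{\min}$ is not additive under tensor products, and Belinschi, Collins and Nechita \cite{BCN} obtained gaps arbitrarily close to $\log2$. For R\'enyi entropies of order greater than one, Hayden and Winter \cite{HW} showed that a product of two channels can have almost the same minimum output entropy as one of them. The case $D=1$, $M=2$ of our construction gives this phenomenon for the entropy $H$ itself. We make no claim of priority for this consequence.

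\begin{theorem}\label{thm-entropy}
For every integer $\ell\ge1$ there is a subspace $L$ of finite complex matrices such that
$$
H_{\min}(L)\ge\ell\log2-4\log(100\ell)-1,\qquad H_{\min}(L\otimes L)\le(\ell+2)\log2 .
$$
\end{theorem}

\begin{proof}
In \eqref{eqn-P} take $D=1$, $x_1=1$, $x_2=-1$, and let $R$ be the projection onto the constant vectors. As $r\downarrow2$, the bound on $\n{P_\lambda}_{r\to q}$ from Lemma \ref{lemma-average} tends to
$$
\kappa_q=(100\ell)^{4\beta_q}\Big(\frac{1+2^{-4\beta_q\ell}}2\Big)^{1/2}.
$$
Given $\eps>0$, Proposition \ref{prop-transfer} with $p=2$ therefore provides a real orthogonal representation $\pi$, of some dimension $n$, with $\n{P_\pi}_{2\to q}\le\kappa_q+\eps$. Let $L$ be the range of $P_\pi$ on $(\CC^4\otimes\CC^n)\otimes\CC^n$.

Jensen's inequality gives $H(X)\ge-\beta_q^{-1}\log\n X_q$ when $\n X_2=1$. As $q\downarrow2$, the quantity $-\beta_q^{-1}\log\kappa_q$ tends to $\ell\log2-4\log(100\ell)$. Choosing $q$ close to $2$ and then $\eps$ small proves the first estimate.

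For the second we use the maximally entangled state, as in \cite{HW}. The subspace $L$ has a real orthonormal basis $(X_i)$. The matrix $V=\sum_iX_i\otimes X_i\in L\otimes L$ is obtained by rearranging the entries of $P_\pi$, and this rearrangement turns every operator of the form $A\otimes B$ into a matrix of rank at most one. Since
$$
P=\frac12\begin{pmatrix}1&g^{2\ell}\\ g^{-2\ell}&1\end{pmatrix}
$$
involves at most $1+2^{2\ell+1}$ group elements, $V$ has rank at most $1+2^{2\ell+1}$.

The rank of $P_\pi$ is half the dimension of the space. So the squared cosine of the Hilbert--Schmidt angle between $P_\pi$ and the identity operator is $1/2$. The identity is rearranged to a matrix of rank one, and hence $V/\n V_2$ has $\sigma_1^2\ge1/2$. Its entropy is therefore at most $\log2+\frac12\log2^{2\ell+1}\le(\ell+2)\log2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} G. Aubrun, S. Szarek and E. Werner, \emph{Hastings's additivity counterexample via Dvoretzky's theorem}, Comm. Math. Phys. 305 (2011), 85--97.

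\bibitem{BCN} S. Belinschi, B. Collins and I. Nechita, \emph{Almost one bit violation for the additivity of the minimum output entropy}, Comm. Math. Phys. 341 (2016), 885--909.

\bibitem{CD} B. Carl and A. Defant, \emph{Asymptotic estimates for approximation quantities of tensor product identities}, J. Approx. Theory 88 (1997), 228--256.

\bibitem{CDK} J. A. Ch\'avez-Dom\'{\i}nguez and D. Kutzarova, \emph{Stability of low-rank matrix recovery and its connections to Banach space geometry}, J. Math. Anal. Appl. 427 (2015), 320--335; arXiv:1406.6712.

\bibitem{Collins} B. Collins, \emph{Haagerup's inequality and additivity violation of minimum output entropy}, Houston J. Math. 44 (2018), 253--261.

\bibitem{CY} B. Collins and S.-G. Youn, \emph{Additivity violation of the regularized minimum output entropy}, Doc. Math. 27 (2022), 1299--1320.

\bibitem{Dixmier} J. Dixmier, \emph{$C^*$-algebras}, North-Holland, 1977.

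\bibitem{FR} S. Foucart and H. Rauhut, \emph{A mathematical introduction to compressive sensing}, Birkh\"auser, 2013.

\bibitem{Gluskin} E. D. Gluskin, \emph{Norms of random matrices and widths of finite-dimensional sets}, Mat. Sb. 120(162) (1983), 180--189.

\bibitem{Haagerup} U. Haagerup, \emph{An example of a non nuclear $C^*$-algebra, which has the metric approximation property}, Invent. Math. 50 (1979), 279--293.

\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, \emph{A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group}, Ann. of Math. 162 (2005), 711--775.

\bibitem{Hastings} M. B. Hastings, \emph{Superadditivity of communication capacity using entangled inputs}, Nature Physics 5 (2009), 255--257.

\bibitem{HW} P. Hayden and A. Winter, \emph{Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$}, Comm. Math. Phys. 284 (2008), 263--280.

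\bibitem{HM} A. Hinrichs and C. Michels, \emph{Approximation numbers of inclusions between Schatten classes}, Rend. Circ. Mat. Palermo (2) Suppl. 76 (2005), 395--411.

\bibitem{HPV} A. Hinrichs, J. Prochno and J. Vyb\'{\i}ral, \emph{Gelfand numbers of embeddings of Schatten classes}, Math. Ann. 380 (2021), 1563--1593.

\bibitem{LP} P. D. Lax and R. S. Phillips, \emph{Scattering theory}, Academic Press, 1967.

\bibitem{MT} M. Magee and J. Thomas, \emph{Strongly convergent unitary representations of right-angled Artin groups}, arXiv:2308.00863.

\bibitem{McDiarmid} C. McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics 1989, Cambridge University Press, 148--188.

\bibitem{Prochno} J. Prochno, \emph{Gelfand numbers of Schatten class embeddings in the quasi-Banach range}, arXiv:2611.08448.

\bibitem{PS} J. Prochno and M. Strzelecki, \emph{Approximation, Gelfand, and Kolmogorov numbers of Schatten class embeddings}, J. Approx. Theory 277 (2022), 105736; numbering as in arXiv:2103.13050.

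\end{thebibliography}

\end{document}
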